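# WORST-CASE LIMITS OF THE MARTELLO–TOTH REDUCTION BOUND FOR THE BIN PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

The lower bound LR of Martello and Toth alternately fixes bins by dominance and relaxes the remaining instance. Its authors allow an item to be split, shrunk or eliminated, and implement elimination of the smallest item, which is known to give an asymptotic worst-case ratio of 3/4. We prove that the best ratio obtainable through any choice of relaxations is exactly 4/5. It is attained by the better of two simple elimination orders. If reductions of unlimited cardinality are allowed, the limit remains 4/5 as long as no item is split. With both unlimited reductions and splitting, it lies between 4/5 and 8/9.

*Keywords.* Bin packing problem, lower bound, worst-case performance, dominance criterion, reduction algorithm, relaxation.

## 1. Introduction

An instance of the *bin packing problem* consists of a capacity $C$ and a set $I$ of $n$ items with sizes $0<s_i\le C$. A set of items is *feasible* if its total size is at most $C$. The problem asks for the least number $m=m(I)$ of feasible sets, or bins, into which $I$ can be partitioned.

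Martello and Toth [9] introduced a lower bound $L_2$, a dominance criterion between feasible sets, and a reduction procedure that uses the criterion to fix bins of at most three items. The criterion was later adopted in bin completion algorithms (see Fukunaga and Korf [5]). By alternating reductions with relaxations of the instance, they obtained a further bound LR, now usually called $L_3$. Their description leaves two ways of strengthening it. Three kinds of relaxation are listed, although only elimination of the smallest item is used. It is also observed that the reductions can be extended to bins with more items.

The *asymptotic worst-case performance ratio* of a lower bound $L$ is

$$R^\infty(L)=\lim_{k\to\infty}\ \inf\{L(I)/m(I): m(I)\ge k\}.$$

Crainic, Perboli, Pezzuto and Tadei [2] showed that $R^\infty(\mathrm{LR})=\frac34$. The same ratio holds for the fast bounds of Fekete and Schepers [3] and, as shown by Bourjolly and Rebetez [1], for the bound of Labbé, Laporte and Mercure [8]. Higher ratios can be reached by other means: rescaling the value of a heuristic gives $\frac9{11}$ (see [9]), and the approximation scheme of Fernandez de la Vega and Lueker [4] gives $1-\varepsilon$. For the reduction method itself we know of no earlier guarantee above $\frac34$, and of no earlier limit covering all relaxations.

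We determine how much the two strengthenings can give. The table shows the asymptotic ratio obtained when the best possible choices are made for each instance, regardless of computing time.

| | Elimination | Elimination, shrinking | Elimination, shrinking, splitting |
|---|---|---|---|
| Reduction procedure of [9] | $4/5$ | $4/5$ | $4/5$ |
| Reductions of any cardinality | $4/5$ | $4/5$ | between $4/5$ and $8/9$ |

Thus a change in the order of elimination improves the ratio to $\frac45$, after which neither strengthening alone gives any further improvement. We do not determine the last entry exactly.

Section 2 defines the method and shows that its dominance criterion cannot be strengthened by looking only at the two sets compared. Section 3 proves the guarantee $\frac45$ and derives a bound with the same guarantee that takes linear time after sorting. Section 4 constructs the worst-case instances.

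From now on sizes are scaled so that $C=1$, and $s(X)$ denotes the total size of a set $X$. All our instances can be taken rational, and hence scaled to integers. Relaxations may produce arbitrary positive real sizes.

## 2. Dominances and reductions

### 2.1. Dominance criterion

We say that a set $Y$ *packs into* a set $X$ if the items of $Y$ can be assigned to those of $X$ so that each $x\in X$ receives total size at most $s_x$. The criterion of [9] states that, if $F_1$ and $F_2$ are feasible and $F_2$ packs into $F_1$, then $m(I\setminus F_1)\le m(I\setminus F_2)$. When $F_2$ packs into $F_1$ we say that $F_1$ *dominates* $F_2$.

**Lemma 2.1.** *If $F_1$ dominates $F_2$ and $i\in F_1\cap F_2$, then $F_2\setminus\{i\}$ packs into $F_1\setminus\{i\}$.*

**Proof.** If $i$ is assigned to some $x\ne i$, exchange it with the items assigned to $i$, whose total size is at most $s_i$. Now $i$ is assigned to itself and leaves no room for other items. □

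Reductions only compare sets having a common item. For such sets, no valid test that depends only on the two sets is stronger than the criterion.

**Theorem 2.2.** *Let $F_1,F_2$ be intersecting feasible sets such that $F_1$ does not dominate $F_2$. Then $m(I\setminus F_1)>m(I\setminus F_2)$ for some instance $I\supseteq F_1\cup F_2$.*

**Proof.** Let $X=F_1\setminus F_2$ and $Y=F_2\setminus F_1$. Let $Z$ contain a new item of size $1-s_x$ for each $x\in X$, and put $I=F_1\cup F_2\cup Z$. Since $s(X)<1$, the new sizes are positive and no two new items fit together. The set $I\setminus F_2=X\cup Z$ fits in $|X|$ bins. If $I\setminus F_1=Y\cup Z$ also did, then $Y$ would pack into $X$, and $F_1$ would dominate $F_2$. □

### 2.2. Reductions and relaxations

**Definition 2.3.** A *reduction on item $i$* removes a feasible set $F\ni i$ that dominates all feasible sets containing $i$. A *relaxation* is one of the following operations:

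- *splitting*: an item is replaced by two items of no greater total size;
- *shrinking*: an item is replaced by a smaller one;
- *elimination*: an item is removed.

A reduction decreases the optimum by exactly one [9], and a relaxation does not increase it.

Procedure REDUCTION of [9] scans the items once, by nonincreasing size. For the current item $i$, let $k$ be the largest number of other remaining items that fit in a bin with $i$. If $k>0$, let $\bar\imath$ be the largest single item that does. The procedure performs the first applicable reduction in the following list, and skips $i$ if none applies:

- $\{i\}$, if $k=0$;
- $\{i,\bar\imath\}$, if $k=1$ or $s_i+s_{\bar\imath}=1$;
- $\{i,\bar\imath\}$, if $k=2$ and no pair that fits with $i$ has total size above $s_{\bar\imath}$;
- a feasible triplet of maximum size containing $i$, if $k=2$, the larger companion of $i$ has size $s_{\bar\imath}$, and the triplet dominates all feasible triplets containing $i$.

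Procedure LR repeats three steps until the instance is empty:

1. apply REDUCTION;
2. record the number of bins fixed so far plus $L_2$ of the current instance;
3. relax the current instance.

It returns the largest value recorded. We write LR for this value when step 3 eliminates the smallest item.

We need only three facts about $L_2$, all contained in [9] or immediate from its definition: $L_2(X)\le m(X)$; $L_2(X)\ge\lceil s(X)\rceil$; and $L_2(X)=\lceil s(X)\rceil$ if no size in $X$ exceeds $\frac12$.

**Definition 2.4.** A *derivation* from $I$ is any finite sequence of reductions and relaxations starting at $I$. Its *value* is the number of reductions plus $L_2$ of the final instance.

Every value recorded by Procedure LR is the value of a derivation, whatever the relaxations and whatever the cardinality allowed in the reductions. If a derivation reaches an instance $X$ after $j$ reductions, then

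$$\text{its value is at most } j+m(X). \tag{1}$$

## 3. Lower bounds

### 3.1. A packing theorem

For sizes $x\in(\frac14,\frac12]$ and a parameter $K\in[\frac14,\frac13]$, define the weights

$$w_K(x)=\begin{cases}0,&x<K,\\ x,&K\le x\le 1-2K,\\ \frac12,&x>1-2K,\end{cases}\qquad\qquad u(x)=\begin{cases}\frac13,&x\le\frac13,\\ 0,&x>\frac13.\end{cases}$$

The weight of a set is the sum of the weights of its items. Note that $w_{1/4}(x)=x$.

**Lemma 3.1.** *If $F$ is feasible and has all its sizes in $(\frac14,\frac12]$, then $w_K(F)\le1$ and $u(F)\le1$.*

**Proof.** Since $|F|\le3$, we have $u(F)\le1$. If no size exceeds $1-2K$, then $w_K(F)\le s(F)$. Otherwise, take an item larger than $1-2K$. The others have total size below $2K$, so at most one of them has positive weight. No weight exceeds $\frac12$. □

The next theorem is the core of the guarantee. Its proof uses the weighting technique of Johnson et al. [6]. Phase 2 resembles a step of the modified first-fit decreasing algorithm of Johnson and Garey [7].

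**Theorem 3.2.** *Let $I$ be partitioned into $j$ feasible sets, a set $Q$ with sizes in $(\frac14,\frac12]$, and a set $D$ with sizes at most $\frac14$. Put*

$$\Lambda=\max\Big\{s(I),\ \ j+u(Q),\ \ j+\max_{1/4\le K\le1/3}w_K(Q)\Big\}.$$

*Then $\Lambda\ge\frac45(m(I)-4)$.*

**Proof.** Let $M$ contain the items of $Q$ larger than $\frac13$, and let $S=Q\setminus M$. We start from the $j$ *given* bins and complete a packing in four phases.

*Phase 1.* While two unpacked items of $M$ fit with an unpacked item of $S$, put them in a bin (type MMS). Then let $\beta$ be the smallest unpacked size in $S$, or $\beta=\frac13$ if there is none. At most one unpacked item of $M$ has size at most $(1-\beta)/2$. If there is one, set it aside.

*Phase 2.* Scan the other unpacked items of $M$ by nonincreasing size. Put each in a bin with the two smallest unpacked items of $S$, if these exist and fit (type MSS). Otherwise skip it.

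This phase determines $K$. If no item is skipped, let $K=\frac14$. Otherwise consider the moment of the last skip. Let $K$ be the size of the second smallest item of $S$ then unpacked, or $K=\frac13$ if fewer than two are unpacked. The last skipped item is larger than $1-2K$, and so is every item scanned before it. All items of $S$ unpacked at that moment, except at most one, have size at least $K$.

*Phase 3.* Pack the skipped items in pairs (type MM) and the rest of $S$ in triplets (type SSS). If necessary, use one more bin for an unpaired skipped item and the item set aside, and another for one or two items left from $S$. These two bins are called *exceptional*. So is the SSS bin containing an item smaller than $K$, if there is one.

The other bins built so far satisfy the following bounds.

| Type | Load at least | $w_K$ at least | $u$ |
|---|---|---|---|
| MMS | $11/12$ | $2/3$ | $1/3$ |
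| MSS | $(1+3\beta)/2$ | $1/2$ | $2/3$ |
| MM | $\max(1-\beta,\ 2-4K)$ | $1$ | $0$ |
| SSS | $3K$ | $3K$ | $1$ |

To check the weight of an MSS bin, note that a bin built before the last skip contains an item of weight $\frac12$. Any other MSS bin contains an item of $S$ of size at least $K$, so its weight exceeds $\frac13+\frac14$.

*Phase 4.* Insert the items of $D$ by nonincreasing size. Open a *new* bin only if the item fits in no existing bin, the given bins included. The last new bin, if any, is also exceptional.

Let $N\ge m(I)$ be the total number of bins. At most four are exceptional. We define a number $f(B)$ for each bin $B$, and a parameter $\sigma$, as follows.

(a) Suppose that new bins exist, and let $\sigma\le\frac14$ be the size of the item that opened the last one. At that moment every other bin had load above $1-\sigma$. If $\sigma\le\frac15$, then $s(I)\ge\frac45(N-1)$ and we are done, so assume $\sigma>\frac15$. Every other new bin then had load above $\frac34$, and so held at least four items of size at least $\sigma$. Let $f(B)$ be the final load of $B$. Then $\sum_B f(B)=s(I)$.

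(b) Suppose that no new bin exists. Let $f(B)=1$ for the given bins and $f(B)=s(B\cap Q)$ for the others. Then $\sum_B f(B)=j+w_{1/4}(Q)$. Let $\sigma=\beta$ if $K\ge\frac4{15}$, and $\sigma=\frac14$ otherwise.

In both situations $\sum_B f(B)\le\Lambda$ and $\frac15<\sigma\le\beta\le\frac13$. Moreover $\sigma\le\frac14$ whenever $K<\frac4{15}$.

For a value $\theta\in[0,1]$ to be chosen, let $v(B)=1$ for the given bins and

$$v(B)=\theta\,w_K(B\cap Q)+(1-\theta)\,u(B\cap Q)$$

for the others. Then $\sum_B v(B)\le\Lambda$. It suffices to prove that every nonexceptional bin satisfies

$$f(B)+(5\sigma-1)\,v(B)\ge4\sigma, \tag{2}$$

because summing (2) gives $5\sigma\Lambda\ge4\sigma(N-4)$.

Inequality (2) holds whenever $f\ge1-\sigma$ and $v=1$, so it holds for the given bins. It holds for the nonexceptional new bins, since $f\ge4\sigma$. An MSS bin has $v\ge\frac12$, so its left-hand side is at least $(3\beta+5\sigma)/2\ge4\sigma$. It remains to treat types MMS, MM and SSS.

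*Case 1: $K\ge\frac4{15}$.* Take $\theta=1$. For an MMS bin, the left-hand side of (2) exceeds the right-hand side by at least $\frac14-\frac23\sigma>0$. An MM bin has $v=1$ and $f\ge1-\sigma$, in both (a) and (b). An SSS bin has $f\ge\frac45$ and $v\ge\frac45$, which gives (2).

*Case 2: $K=\frac14+e$ with $0\le e<\frac1{60}$.* Here $\sigma\le\frac14$. For any $\theta$, an MMS bin has $v\ge\frac13$, and the difference between the two sides of (2) is at least $\frac7{12}-\frac73\sigma\ge0$.

If $\sigma\le\frac14-e$, take $\theta=0$. An MM bin has $f\ge1-4e\ge4\sigma$. An SSS bin has $v=1$ and $f\ge1-\sigma$, in both (a) and (b).

If $\sigma>\frac14-e$, take $\theta=16e$. For an MM bin, the difference between the two sides is at least

$$1-4e+16e(5\sigma-1)-4\sigma=(1-4\sigma)(1-20e)\ge0.$$

An SSS bin has $f\ge\frac34+3e$ and $v\ge1-\theta(1-3K)\ge1-4e$. Since $5\sigma-1\le\frac14$, its left-hand side is at least

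$$\tfrac34+3e+(5\sigma-1)-e=4\sigma+\big(\sigma-\tfrac14+2e\big)\ge4\sigma.\qquad\square$$

### 3.2. Bound $\mathrm{LR}^+$

Let $\mathrm{LR}'$ be the value of Procedure LR under the following rule for step 3:

> If all current sizes lie in $(\frac14,\frac12]$, eliminate the largest item. Otherwise eliminate the smallest item.

Define $\mathrm{LR}^+=\max(\mathrm{LR},\mathrm{LR}')$. Like LR, it is computed in $O(n^3)$ time.

**Theorem 3.3.** *For every instance, $\mathrm{LR}^+\ge\frac45m-5$.*

**Proof.** The two runs coincide up to the first execution of step 2 at which all current sizes lie in $(\frac14,\frac12]$. Let $Q$ be the instance and $j$ the number of bins fixed at that moment. If the runs end earlier, take $Q=\emptyset$ and the final value of $j$.

At most one item larger than $\frac14$ has been eliminated by then. Indeed, after such an elimination all sizes exceed $\frac14$. Each item larger than $\frac12$ then has $k\le1$, so the next call of REDUCTION removes all such items.

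Discard this one eliminated item, if it exists, and apply Theorem 3.2 with $D$ equal to the set of the other eliminated items. We obtain $\Lambda\ge\frac45(m-5)$. It remains to show that $\mathrm{LR}^+\ge\Lambda-\frac12$.

The first value recorded is at least $s(I)$, which accounts for the first term of $\Lambda$.

Next fix $K$ and follow the run of LR from $Q$. Let $\Phi$ be the number of bins fixed plus the $w_K$-weight of the current instance. Initially $\Phi=j+w_K(Q)$. By Lemma 3.1, reductions do not decrease $\Phi$. Continue until a call of REDUCTION starts with no item smaller than $K$, or until the run ends. Every item eliminated on the way, except possibly the last, is smaller than $K$. Hence $\Phi$ has lost at most $\frac12$.

If the run has ended, the last recorded value is at least $\Phi$. Otherwise each item larger than $1-2K$ has $k\le1$, so the call removes all such items. For the items left, weight equals size, and the next recorded value is at least $\Phi$. In either event,

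$$\mathrm{LR}\ge j+w_K(Q)-\tfrac12.$$

Finally follow the run of $\mathrm{LR}'$, defining $\Phi$ with $u$ in place of $w_K$. Continue until a call starts with no item larger than $\frac13$, or until the run ends. Every item eliminated on the way, except possibly the last, has weight zero. When all sizes lie in $(\frac14,\frac13]$, REDUCTION repeatedly fixes the three largest items, and then the last one or two, so it empties the instance. Therefore $\mathrm{LR}'\ge j+u(Q)-\frac13$. □

### 3.3. Bound LQ

Theorem 3.2 also gives a bound that needs no iteration. Let $D$ contain all items of size at most $\frac14$. From $I\setminus D$, repeatedly remove the largest item, as long as it exceeds $\frac12$, together with the largest remaining item that fits with it, if any. Let $j$ be the number of bins so formed and $Q$ the set left over. Define $\mathrm{LQ}=\lceil\Lambda\rceil$ for this partition.

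**Corollary 3.4.** *We have $\frac45(m-4)\le\mathrm{LQ}\le m$. If the items are sorted by size, LQ can be computed in $O(n)$ time.*

**Proof.** The $j$ removals are reductions of $I\setminus D$, so $m\ge j+m(Q)$. Lemma 3.1 then gives $\Lambda\le m$, and Theorem 3.2 gives the other inequality.

The items larger than $\frac12$ are processed by nondecreasing residual capacity. Their possible companions can thus be pushed on a stack as they begin to fit, and the required one is always on top.

Increasing $K$ can decrease $w_K(Q)$ only when $K$ passes an item size. It is therefore enough to try $K=\frac13$ and the sizes of $Q$ in $(\frac14,\frac13]$. Two pointers give all these values in linear total time. □

### 3.4. Example

Take capacity 100, with two items of size 45, two of size 35 and 59 of size 26. No bin holds four items. Two bins $(45,26,26)$, one bin $(35,35,26)$ and 18 bins $(26,26,26)$ show that $m=21$.

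While the four largest items and at least two others remain, no reduction of any cardinality exists. To see this, suppose that a reduction on $i$ removes $F$. By Lemma 2.1, $F\setminus\{i\}$ contains an item of size 45. If $s_i\ge35$, the pair $(26,26)$ must pack into $F\setminus\{i\}$. If $s_i=26$, the pair $(35,35)$ must. Either way $s(F)\ge45+35+26>100$. Consequently $\mathrm{LR}=\lceil1694/100\rceil=17$.

The run of $\mathrm{LR}'$ eliminates the two items of size 45. REDUCTION then fixes $(35,35,26)$ and 20 further bins, so $\mathrm{LR}^+=21=m$.

Now let the number of small items grow and their size decrease to 25. The same argument shows that eliminating the smallest item cannot give a ratio above $\frac34$, even with reductions of unlimited cardinality.

## 4. Worst-case instances

### 4.1. Procedure REDUCTION

For the original reduction procedure, equal sizes suffice, as in the tightness proofs of [9].

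**Theorem 4.1.** *With Procedure REDUCTION, no choice of relaxations gives Procedure LR an asymptotic ratio above $\frac45$. In particular $R^\infty(\mathrm{LR}^+)=\frac45$.*

**Proof.** Take $n$ items of size $\frac15+\varepsilon\le\frac14$, so that $m=\lceil n/4\rceil$. Sizes never increase. While at least four items are present, every item has $k\ge3$ and no pair fills a bin, so REDUCTION fixes nothing. As soon as fewer than four are present, the current optimum is at most one. By (1), no recorded value exceeds $\lceil n(\frac15+\varepsilon)\rceil$. Let $n\to\infty$ and $\varepsilon\to0$, and use Theorem 3.3 for the last statement. □

Reductions by quadruplets solve this instance at once. The next instance resists reductions of every cardinality.

### 4.2. General reductions without splitting

Let $\frac15<b\le\frac29$ and $0<\varepsilon\le(5b-1)/25$, so that $\varepsilon\le\frac1{225}$. Put

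$$a=\tfrac12(1-b)+\varepsilon,\qquad a^-=a-2\varepsilon,\qquad b^-=b-2\varepsilon.$$

These values satisfy

$$2a+b=1+2\varepsilon,\qquad \tfrac13<a^-<a<\tfrac49,\qquad a+2b<1<a+3b,\qquad 2b^->a+2\varepsilon. \tag{3}$$

For a positive integer $q$, let $P_q$ consist of $8q$ items of size $a$ and $4q$ items of size $b$. Give these items weights $\frac12$ and $\frac14$, respectively. By (3) and $5b>1$, no feasible set has weight above one. Bins $(a,a)$ and $(b,b,b,b)$ have weight exactly one, so

$$m(P_q)=5q.$$

Call an item *heavy* if its size is in $(a^-,a]$, and *light* if its size is in $(b^-,b]$. An instance derived from $P_q$ is *rich* if it has at least three heavy and at least four light items.

The idea is that a derivation faces two bad alternatives. While the instance is rich, every available reduction consumes too many items. Once it is no longer rich, the conflict $2a+b>1$, which makes the optimum large, has essentially disappeared.

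**Lemma 4.2.** *Any reduction applied to a rich instance removes three distinct items whose sizes exceed $a^-$, $\frac13$ and $b^-$, respectively.*

**Proof.** Let a reduction on $i$ remove $F$, and put $G=F\setminus\{i\}$. By Lemma 2.1, every set of other items that fits with $i$ packs into $G$. All sizes are at most $a<2b^-$, so no item of $G$ can receive two items larger than $b^-$. Apart from $i$, there are at least two heavy and three light items.

By (3), one heavy item fits with $i$, and so do two light items. Hence $G$ has at least two items larger than $b^-$, and its largest item exceeds $a^-$. If $s_i>\frac13$, we are done.

If $s_i\le\frac13$, three light items fit with $i$, so $G$ has three items larger than $b^-$. Since $F$ is feasible,

$$s_i<1-a^--2b^-<1-2a.$$

Thus two heavy items fit with $i$. It follows that the two largest items of $G$ exceed $a^->\frac13$, while the third exceeds $b^-$. □

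**Theorem 4.3.** *If $8q\varepsilon\le1$, every derivation from $P_q$ without splitting has value at most $4q+1$.*

**Proof.** Let $X$ be the first instance of the derivation that is not rich, or the final instance if all are rich. Let $j$ be the number of reductions preceding $X$, and put $r=4q-j$.

By Lemma 4.2, each of these reductions removed at least three items, at least two of which originally had size $a$. So $X$ has at most $3r$ items, and at most $2r$ of them originally had size $a$. We can therefore place the items of $X$, at most one per slot, in $r$ triplets of slots of sizes $(a,a,b)$.

If $X$ is rich, it is the final instance, and $L_2(X)\le\lceil r(1+2\varepsilon)\rceil\le r+1$. The value is at most $j+r+1=4q+1$.

Suppose that $X$ is not rich. The contents of a triplet can exceed one only if each slot has less than $2\varepsilon$ of free space. Such a triplet holds two heavy items and a light one, so there are at most three such triplets. Moving their light items to one extra bin gives $m(X)\le r+1$. The result follows from (1). □

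For example, take capacity 900, with 800 items of size 351 and 400 of size 200. The optimum is 500, but no derivation without splitting gives more than 401.

The limit also survives a considerable strengthening of $L_2$. A function $g:[0,1]\to[0,1]$ is *dual feasible* if $\sum_{i\in F}g(s_i)\le1$ for every feasible set $F$. Such a function gives the lower bound $\lceil\sum_i g(s_i)\rceil$ (see [3]).

**Corollary 4.4.** *Fix finitely many dual feasible functions, and replace $L_2$ in Definition 2.4 by the maximum of $L_2$ and their bounds. For each $q$, the parameters $b$ and $\varepsilon$ can be chosen so that every derivation from $P_q$ without splitting still has value at most $4q+1$.*

**Proof.** Replacing $g(x)$ by $\sup_{y\le x}g(y)$, we may assume that each function is nondecreasing. The functions then have a common point of continuity in $(\frac15,\frac29)$. Choose a rational $b$ near it and a rational $\varepsilon\le\min\{(5b-1)/25,\ 1/(8q)\}$ such that $g(b)-g(b^-)\le1/(4q)$ for every $g$.

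Since $2a+b^-=1$, we have $2g(a)+g(b)\le1+1/(4q)$. In the proof of Theorem 4.3, each new bound is therefore at most $r+1$ on $X$. Inequality (1) remains valid, so the rest of that proof is unchanged. □

### 4.3. General reductions with splitting

The restriction in Theorem 4.3 is necessary. If every item of size $a$ is halved, an item of size $b$ fits with at most three others, because $b+4(a/2)>1$. We can then fix $q$ bins $(b,b,b,b)$, followed by $\lceil16q/5\rceil$ bins of halves. This derivation has value at least $21q/5$. Splitting nevertheless leaves a constant relative error.

**Theorem 4.5.** *Let $b=\frac29$. Every derivation from $P_q$ has value at most $\frac89m(P_q)+O(1)$, where the constant is absolute.*

**Proof.** Here $a=\frac7{18}+\varepsilon$. Define $X$, $j$ and $r$ as in Theorem 4.3. We call the items of $P_q$ *$a$-originals* and *$b$-originals*. The *remains* of an original are the items of $X$ that descend from it.

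*Used originals.* For each of the $j$ reductions, mark three items as in Lemma 4.2 and call their originals *used*. Since $2b^->a$, no original supplies two marked items. The first two marked items of a reduction come from $a$-originals. Let $h$ be the number of reductions in which the third does too.

Subtract $a^-+\frac13+b^-$ from the total size of the three originals used by a reduction. This shows that their remains have total size at most

- $\frac1{18}+5\varepsilon\le\frac19$, if the third is a $b$-original;
- $\frac29+6\varepsilon\le\frac14$, if the third is an $a$-original.

Hence the remains of all used originals have total size at most $(j-h)/9+h/4$, and fit in that number of bins plus two. The unused originals number $2r-h$ of size $a$ and $r+h$ of size $b$.

If $X$ is rich, it is the final instance, and the theorem follows from

$$j+s(X)\le j+\frac{j-h}9+\frac h4+\frac49(2r-h)+\frac29(r+h)\le\frac{40}9q.$$

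Assume from now on that $X$ is not rich.

*Dividing the remains.* Call an original of size $c$ *broken* if its remains include no item larger than $c-2\varepsilon$. We claim that the remains of a broken original can be divided into two parts of sizes at most $c-z$ and $z$, for some $z\in[2\varepsilon,c/2]$.

Choose a division that minimizes the size $p$ of the larger part. If $p>c-2\varepsilon$, this part has at least two items, and the other part has size below $2\varepsilon$. Move the smallest item of the larger part to the other part. The latter then has size below $p/2+2\varepsilon<p$, contradicting minimality. So $p\le c-2\varepsilon$, and $z=c-\max(p,c/2)$ proves the claim.

*Unused originals.* Put $t=\lfloor(2r-h)/2\rfloor$, and select $2t$ unused $a$-originals and $t$ unused $b$-originals. We show that their remains fit in $\frac{10}9t+O(1)$ bins.

Suppose first that $X$ has at most three light items. Then all but at most three $b$-originals are broken, each with $z\le\frac19$. The part of size at most $b-z$ fits with the remains of two $a$-originals. The parts of size at most $z$ are packed nine to a bin. This gives the stated count.

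Otherwise $X$ has at most two heavy items, so all but at most two $a$-originals are broken. We treat the broken ones in two classes.

- Those with $z\le\frac19$ are taken in pairs, each pair with one $b$-original. After one part of size at most $z$ is taken out, the rest fits in a bin. The parts taken out are packed nine to a bin. The cost is $\frac{10}9$ bins for two $a$-originals and one $b$-original.
- Those with $z>\frac19$ are taken in sevens. Keep the remains of five of them undivided, and divide the other two, with parameters $z$ and $z'$. Use three bins with patterns $(a,a,z)$, $(a,a,z')$ and $(a,a-z,a-z')$. These are feasible, since $\frac52a\le1$ and $3a-\frac29\le1$. Pack the selected $b$-originals still left four to a bin. The cost for two $a$-originals and one $b$-original is $\frac67+\frac14=\frac{31}{28}<\frac{10}9$.

Incomplete groups and the unbroken exceptions need $O(1)$ further bins, so the count holds in this case too.

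There remain at most one unused $a$-original and $r+h-t=\frac32h+O(1)$ unused $b$-originals. We pack the latter four to a bin. Altogether,

$$j+m(X)\le j+\frac{j-h}9+\frac h4+\frac{10}9\Big(r-\frac h2\Big)+\frac{3h}8+O(1)=\frac{40}9q-\frac h{24}+O(1).$$

Since $m(P_q)=5q$, inequality (1) completes the proof. □

Theorem 3.3 gives the lower estimate for every entry of the table in Section 1, and Theorems 4.1, 4.3 and 4.5 give the upper estimates. The exact ratio when splitting is combined with reductions of unlimited cardinality remains open.
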